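# OPTIMAL ORDER ERROR ESTIMATES FOR ALMOST ALL DATA IN PARABOLIC OPTIMAL CONTROL WITH STATE CONSTRAINTS POINTWISE IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cG(1)dG(0) discretization of optimal control problems for linear and semilinear heat equations with convex control constraints and finitely many integral state constraints, imposed at every time. The known a priori estimates have order $k^{1/2}+h$, up to logarithms. We prove that for almost every pair of a $C^2$ bound and an $L^2$ target, in the sense of Haar null sets, every local solution is approximated with the optimal order $k+h^2$ in the control and in the state. We use uniform time steps, quasi-uniform meshes, and a variational discretization of the control. The weights and the initial value belong to $H^2\cap H_0^1$, the source is Lipschitz in time, and the nonlinearity is monotone with bounded first and second derivatives. No constraint qualification, second order condition, or structure of the active sets is assumed, and the state constraints may have any order. Exceptional data exist: for every $\delta>0$ there is a linear problem with smooth data and a Slater point whose state error is at least $ck^{1/2+\delta}$ when $h^2/k$ is small.

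**Key words.** optimal control, parabolic equations, state constraints, finite elements, a priori error estimates, Haar null sets

**AMS subject classifications.** 49K20, 49K40, 49M25, 65M15, 65M60

## 1. Introduction.

We are concerned with the problem

$$\text{Minimize }\ \frac12\int_0^T\|u(t)-\hat u(t)\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T\|q(t)\|_U^2\,dt\tag{1.1a}$$

subject to the state equation

$$\partial_tu-\Delta u+d(u)=f+Bq\ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0,\tag{1.1b}$$

the control constraint

$$q(t)\in U_{\rm ad}\quad\text{a.e. in }(0,T),\tag{1.1c}$$

and the state constraints

$$\int_\Omega u(t,x)\,\omega_i(x)\,dx\le b_i(t)\quad\text{in }[0,T],\quad i=1,\dots,N.\tag{1.1d}$$

Here $B$ is any bounded operator from a Hilbert space $U$ to $L^2(\Omega)$. This covers distributed controls, controls on a subdomain, and finitely many time-dependent parameters. The constraints (1.1d) need not be independent. They are of higher order if $B^*\omega_i=0$, and of infinite order if the control acts away from the support of $\omega_i$.

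Let $k$ be the time step and $h$ the mesh size. For $d=0$, one state constraint, and box constraints on the control, Meidner, Rannacher, and Vexler [14] proved convergence of order $k^{1/2}+h$, up to logarithms, under the Slater condition. Their computations showed the order $k+h^2$ for the state, and they suggested that their state estimate is not optimal. Their analysis was extended to gradient constraints by Ludovici and Wollner [13], to semilinear equations by Ludovici, Neitzel, and Wollner [12], and to the Stokes equations by Leykekhman, Vexler, and Wagner [11]. Constraints pointwise in space and time are treated by Deckelnick and Hinze [7] and by Christof and Vexler [5]. None of these estimates goes beyond the order $k^{1/2}+h$. For ordinary differential equations, Dontchev and Hager [8] obtained first order convergence for first order constraints under linear independence and coercivity assumptions.

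The loss of half the order has a simple origin. Discretization moves the constraint by $k+h^2$, and the solution of a convex problem depends on its feasible set only with Hölder exponent $\frac12$. We show that this loss does occur, but only for a null set of data. Our main result, Theorem 6.1, states the following under the assumptions listed in the abstract. For almost every $(b,\hat u)\in C^2([0,T],\mathbb R^N)\times L^2((0,T)\times\Omega)$, each local solution $(\bar q,\bar u)$ of (1.1) is approximated by discrete local solutions with

$$\|\bar q-\bar q_{kh}\|_{L^2(0,T;U)}+\|\bar u-\bar u_{kh}\|_{L^2(0,T;L^2(\Omega))}\le C(k+h^2).\tag{1.2}$$

No hypothesis is placed on the solution, and the null set does not depend on the meshes. For $d=0$ the target can be fixed arbitrarily. In the setting of [14], with $\omega\in H^2\cap H^1_0$ and a constant bound, (1.2) holds for almost every $C^1$ source for which there is a Slater point. Theorem 7.1 shows that the exponent $\frac12$ in the state estimate of [14] cannot be raised for all smooth data.

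The proof has three steps. First, optimal controls belong to $H^1(0,T;U)$. This should be compared with the $H^s$ regularity, $s<\frac12$, obtained in [14] for rougher data, and with the regularity results in [2, 11]. Second, the discretization error in the constraint is therefore of size $k+h^2$ in $H^2$ with respect to time, away from $t=0$. Third, a convex Lipschitz function on $C([0,T],\mathbb R^N)$ has second differences of size $O(\|\eta\|_{H^2}^2)$ at almost every point of $C^2$, simultaneously for all directions $\eta\in H^2$ with $\eta(0)=0$. Uniformity in $\eta$ matters because the discretization error depends on the data.

The third step is a substitute for Alexandrov's theorem, which fails in infinite dimensions; see Borwein and Noll [3], and Bogachev and Goldys [1] for versions on spaces with a measure. Obtaining nondegeneracy for almost all data from a Sard-type theorem goes back to Spingarn and Rockafellar [18]. Calmness for almost all bounds is due to Clarke [6]. The quantitative form of our result is in the spirit of the smoothed analysis of Spielman and Teng [17].

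The result concerns almost all $C^2$ bounds. It makes no claim for a prescribed datum, or for a class of smoother data, which is itself a null set. For cellwise constant distributed controls we obtain the order $k+h$. This is optimal for the control, but we do not prove second order in $h$ for the state of that scheme.

Section 2 contains the setting and the regularity result, and section 3 the discretization. In section 4 we prove that solutions are stable for almost all data. Section 5 treats the state equation. The main theorem is proved in section 6, and exceptional data are constructed in section 7.

## 2. Continuous problem.

### 2.1. Setting.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a convex polygon or polyhedron. We put $I=(0,T)$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and $A=-\Delta$ with $D(A)=H^2(\Omega)\cap V\hookrightarrow L^\infty(\Omega)$. We write $(\cdot,\cdot)$, $\|\cdot\|$ in $H$ and $(\cdot,\cdot)_I$, $\|\cdot\|_I$ in $L^2(I,H)$.

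*Assumption 1.* The space $U$ is a separable Hilbert space, $U_{\rm ad}\subset U$ is nonempty, closed, and convex, $B\in\mathcal L(U,H)$, and $\alpha>0$. The function $d\in C^2(\mathbb R)$ satisfies $d'\ge0$, and $d'$, $d''$ are bounded. Moreover,
$$f\in W^{1,\infty}(I,H),\quad u_0,\omega_1,\dots,\omega_N\in D(A),\quad \hat u\in L^2(I,H),\quad b\in C^2(\bar I,\mathbb R^N).$$

Let $Q=L^2(I,U)$, and let $Q_{\rm ad}$ be the set of controls satisfying (1.1c). The space $X=H^1(I,H)\cap L^2(I,D(A))$ is embedded in $L^2(I,L^\infty(\Omega))$, and compactly in $L^4(I\times\Omega)$ and $C(\bar I,H)$. We denote by $S(F,v)$ the solution of $\partial_tu+Au=F$, $u(0)=v$, and put $SF=S(F,0)$.

By standard theory, the solution map $q\mapsto u(q)$ of (1.1b) is Lipschitz and sequentially weakly continuous from $Q$ to $X$. Its derivative $\dot u=u'(q)\dot q$ solves $\dot u=S(B\dot q-d'(u(q))\dot u)$ and is Lipschitz in $q$. Taylor's formula for $d$ gives

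$$\|u(p)-u(q)-u'(q)(p-q)\|_X\le C\|u(p)-u(q)\|^2_{L^4(I\times\Omega)}.\tag{2.1}$$

Let $\mathcal C=C(\bar I,\mathbb R^N)$ with the maximum norm, and let
$$\mathcal H=\{\eta\in H^2(I,\mathbb R^N)\mid\eta(0)=0\}$$
with the $H^2$ norm. Inequalities between vectors, and sums of a vector and a number, are understood componentwise. For $w\in\mathcal C$ we set

$$|w|_+=\max_{i,t}\max\{w_i(t),0\}=\max\{\langle\mu,w\rangle\mid\mu\in\mathcal C^*,\ \mu\ge0,\ \|\mu\|\le1\}.$$

With $Gv=((v,\omega_i))_{i=1}^N$ and $g(q)=Gu(q)\in\mathcal C$, problem (1.1) becomes

$$\text{Minimize } j(q)=\tfrac12\|u(q)-\hat u\|_I^2+\tfrac\alpha2\|q\|_Q^2\ \text{ for }q\in Q_{\rm ad}\text{ subject to }g(q)\le b.\tag{2.2}$$

Local solutions are understood in the norm of $Q$. Since $j'$ and $g'$ are Lipschitz on bounded sets, we have there, for $\theta\in[0,1]$,

$$j((1-\theta)p+\theta q)\le(1-\theta)j(p)+\theta j(q)+C\theta\|p-q\|_Q^2,\quad\text{and likewise for }g.\tag{2.3}$$

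A local solution $\bar q$ is called *calm* if, for some $R$,

$$j(q)+R|g(q)-b|_+\ge j(\bar q)\quad\text{for all }q\in Q_{\rm ad}\text{ near }\bar q.\tag{2.4}$$

It then minimizes the convex function obtained by linearizing $j$ and $g$ in (2.4). Subdifferential calculus yields a multiplier $\mu\in\mathcal C^*$ with $\mu\ge0$ and

$$\langle\mu,g(\bar q)-b\rangle=0,\qquad j'(\bar q)(q-\bar q)+\langle\mu,g'(\bar q)(q-\bar q)\rangle\ge0\quad\forall q\in Q_{\rm ad}.\tag{2.5}$$

Suppose that $d=0$ and that the *Slater condition* holds, that is, $g(\tilde q)\le b-\gamma$ for some $\tilde q\in Q_{\rm ad}$ and $\gamma>0$. Then the unique solution has a multiplier with $\gamma\|\mu\|\le j(\tilde q)$, and

$$j(q)+\langle\mu,g(q)-b\rangle\ge j(\bar q)+\tfrac\alpha2\|q-\bar q\|_Q^2\quad\forall q\in Q_{\rm ad}.\tag{2.6}$$

In this case (2.4) holds on all of $Q_{\rm ad}$.

A subset of a separable Banach space is *Haar null* if it lies in a universally measurable set all of whose translates are null for one Borel probability measure. In finite dimensions these are the Lebesgue null sets. Countable unions of Haar null sets are Haar null, and their complements are dense [4, 10]. The words "almost every" always refer to this notion.

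### 2.2. Regularity of optimal controls.

For a partition of $\bar I$ with steps at most $k$, let $\pi_k$ be the $L^2$ projection onto piecewise constants and $i_k$ the piecewise linear interpolation. Define $\Gamma(q)\in L^2(I,\mathbb R^N)$ by

$$\Gamma_i(q)=(\partial_tf,\omega_i)-\big(\partial_tu(q),A\omega_i+d'(u(q))\omega_i\big).$$

**LEMMA 2.1.** *Let $q,\bar q$ lie in a bounded subset of $Q$, and let $q$ be piecewise constant. For $s\in\{2,\infty\}$,*

$$\|(1-i_k)(g(q)-b)\|_{\mathcal C}\le Ck^{2-1/s}\|\Gamma(\bar q)-b''\|_{L^s(I)}+Ck^{3/2}\|q-\bar q\|_Q.$$

*Proof.* The time derivative of $g_i(q)$ is $(f+Bq-d(u),\omega_i)-(u,A\omega_i)$. Hence the second time derivative of $g(q)$ on each subinterval is $\Gamma(q)$. Since $\omega_i\in L^\infty(\Omega)$, the map $\Gamma\colon Q\to L^2(I,\mathbb R^N)$ is Lipschitz on bounded sets. On a subinterval, the interpolation error is at most $k$ times the $L^1$ norm of the second derivative. Hölder's inequality gives the claim. ∎

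As in [14, section 7], we now infer regularity from a rate of approximation.

**THEOREM 2.2.** *A calm local solution satisfies $\bar q\in H^1(I,U)$ and $\partial_t\bar u\in L^\infty(I,H)$, where $\bar u=u(\bar q)$. In particular, $\Gamma(\bar q)$ is bounded.*

*Proof.* Take any partition with small $k$. Put $e=\|\bar q-\pi_k\bar q\|_Q$ and $w=SB(\pi_k\bar q-\bar q)$. The operator $S^*$ maps $L^2(I,H)$ to $H^1(I,H)$, and $t\mapsto e^{-tA}\omega_i$ is Lipschitz. Orthogonality of $\pi_k\bar q-\bar q$ to piecewise constants therefore gives $\|w\|_I\le Cke$, and $|Gw|\le Cke$ at every node.

The function $y=u(\pi_k\bar q)-\bar u-w$ solves $\partial_ty+Ay+cy=-cw$, $y(0)=0$, where $c$ is a difference quotient of $d$ and $0\le c\le C$. Thus $\|y\|_{C(\bar I,H)}\le Cke$. Using $\|\pi_k\bar q\|_Q^2=\|\bar q\|_Q^2-e^2$ and Lemma 2.1, we find

$$j(\pi_k\bar q)\le j(\bar q)-\tfrac\alpha2e^2+Cke,\qquad|g(\pi_k\bar q)-b|_+\le Cke+Ck^{2-1/s},$$

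provided that $\Gamma(\bar q)\in L^s$. Since $\pi_k\bar q\in Q_{\rm ad}$, (2.4) implies $e\le Ck^{1-1/(2s)}$.

Apply this to the two partitions whose interior nodes are the even and the odd multiples of a small $\tau$. For almost every $t$, the points $t$ and $t+\tau$ share a subinterval in one of them. Hence

$$\|\bar q(\cdot+\tau)-\bar q\|_{L^2(0,T-\tau;U)}\le C\tau^{1-1/(2s)}.\tag{2.7}$$

We may take $s=2$. The embedding $B^{3/4}_{2,\infty}(I,U)\hookrightarrow C^{1/4}(\bar I,U)$ [16] then shows that $F=f+B\bar q-d(\bar u)$ is Hölder continuous. Consequently

$$\partial_t\bar u(t)=e^{-tA}(F(t)-Au_0)+\int_0^tAe^{-(t-t')A}(F(t)-F(t'))\,dt'$$

is bounded in $H$. Now (2.7) holds with $s=\infty$, which means that $\bar q\in H^1(I,U)$. ∎

## 3. Discretization.

From now on $k=T/M$, $t_m=mk$, $I_m=(t_{m-1},t_m]$, and
$$\varepsilon=k+h^2.$$
Let $V_h\subset V$ be the space of (bi-/tri-)linear elements on a shape-regular, quasi-uniform mesh. Let $P_h$ be the $L^2$ projection onto $V_h$, which is stable in $V$, and let $A_h$ be the discrete counterpart of $A$. The Ritz projections $\omega_{i,h}=A_h^{-1}P_hA\omega_i$ satisfy $\|\omega_i-\omega_{i,h}\|\le Ch^2$.

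We write $D_kw(t)=(w(t)-w(t-k))/k$ and use the same symbol for sequences. The function $w=S_{kh}(F,v)$ takes the value $w_m\in V_h$ on $I_m$, where

$$D_kw_m+A_hw_m=\frac1k\int_{I_m}P_hF\,dt,\qquad w_0=P_hv.$$

We put $S_{kh}F=S_{kh}(F,0)$. The discrete state $u_{kh}=u_{kh}(q)$ is the unique solution of
$$u_{kh}=S_{kh}(f+Bq-d(u_{kh}),u_0).$$
Let $j_{kh}$ be $j$ with $u_{kh}$ in place of $u$. The discrete problem is

$$\text{Minimize }j_{kh}(q)\ \text{ for }q\in\pi_kQ_{\rm ad}\text{ subject to }Gu_{kh}(q)_m\le b(t_m),\ m=1,\dots,M.\tag{3.1}$$

Note that $u_{kh}(\pi_kq)=u_{kh}(q)$ and $j_{kh}(\pi_kq)\le j_{kh}(q)$. Problem (3.1) is fully discrete if $\dim U<\infty$. In general it is the variational discretization [9], which is problem (3.13) in [14].

We use three standard facts. The first is the error estimate of [15, Theorems 4.1, 5.1, and 5.5],

$$\|S(F,v)-S_{kh}(F,v)\|_I\le C\varepsilon\,(\|F\|_I+\|\nabla v\|).\tag{3.2}$$

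Testing the scheme with $D_kw_m$ gives

$$\|D_kS_{kh}(F,v)\|_I\le C(\|F\|_I+\|\nabla v\|).\tag{3.3}$$

Finally, if $y=S_{kh}(F-cy)$ with a bounded function $c\ge0$, testing with $y_m$ gives

$$\max_m\|y_m\|\le\|F\|_{L^1(I,H)}.\tag{3.4}$$

## 4. Stability for almost all data.

**DEFINITION 4.1.** *A local solution $\bar q$ is* stable with constant $\Lambda\ge1$ *if $Gu_0<b(0)$ and the following conditions hold.*

*(S1) There are $R,c>0$ such that $j(q)+R|g(q)-b|_+\ge j(\bar q)+c\|q-\bar q\|_Q^2$ for all $q\in Q_{\rm ad}$ near $\bar q$.*

*(S2) There is $\mu\in\mathcal C^*$ such that for every $\eta\in\mathcal H$ with $\|\eta\|_{\mathcal H}\le1$ some $q_\eta\in Q_{\rm ad}$ satisfies*
$$\max\big\{\|q_\eta-\bar q\|_Q^2,\ \ |g(q_\eta)-b-\eta|_+,\ \ j(q_\eta)-j(\bar q)+\langle\mu,\eta\rangle\big\}\le\Lambda\|\eta\|_{\mathcal H}^2.$$

### 4.1. Second differences of convex functions.

Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$, and put $\varphi_{li}(t)=\sin(l\pi t/(2T))\,e_i$. With independent random variables $\xi_{li}$, uniformly distributed on $[-1,1]$, define

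$$\xi=\sum_{l\ge1}\sum_{i=1}^Nl^{-11/4}\xi_{li}\varphi_{li}.\tag{4.1}$$

Then $\xi(0)=0$ and $\|\xi\|_{\mathcal C}\le C$. By the Paley–Zygmund theorem [19, Chapter V, section 8], the series $\sum\pm a_l\sin lt$ converges uniformly for almost all choices of signs if $\sum a_l^2\ln^2l<\infty$. The coefficients of the twice differentiated series (4.1) are symmetric and of size $O(l^{-3/4})$. Hence $\xi\in C^2(\bar I,\mathbb R^N)$ almost surely.

For a continuous function $W\colon\mathcal C\to\mathbb R$ we set

$$\Theta(b,\eta)=W(b+\eta)+W(b-\eta)-2W(b),\qquad\Lambda_W(b)=\sup_{0<\|\eta\|_{\mathcal H}\le1}\frac{\Theta(b,\eta)}{\|\eta\|_{\mathcal H}^2}.$$

The function $\Lambda_W$ is lower semicontinuous.

**THEOREM 4.2.** *Let $W$ be convex with Lipschitz constant $R$, and let $\frac45<p<1$. For all $b\in\mathcal C$ and $\delta>0$,*

$$\mathbb E\big[\Lambda_W(b+\delta\xi)^p\big]\le C(R/\delta)^p,$$

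*where $C$ depends only on $p$, $N$, and $T$.*

*Proof.* (i) Put $M_{li}(b)=\sup_{s>0}s^{-2}\Theta(b,s\varphi_{li})$. Each $\eta\in\mathcal H$ extends boundedly to $H^2\cap H_0^1(0,2T)$. It therefore has a uniformly convergent expansion $\eta=\sum c_{li}\varphi_{li}$ with
$$\Sigma:=\sum l^4c_{li}^2\le C\|\eta\|_{\mathcal H}^2.$$
The function $\Theta(b,\cdot)$ is convex, even, and continuous, and it vanishes at zero. Jensen's inequality with the weights $a_{li}=l^4c_{li}^2/\Sigma$, applied to the partial sums with zero terms omitted, gives

$$\Theta(b,\eta)\le\sum a_{li}\,\Theta\Big(b,\frac{c_{li}}{a_{li}}\varphi_{li}\Big)\le\Sigma\sum l^{-4}M_{li}(b).$$

Thus $\Lambda_W\le C\sum l^{-4}M_{li}$.

(ii) Fix $l,i$ and all random variables except $\xi_{li}$. Then $b+\delta\xi=b^0+x\varphi_{li}$ with a fixed $b^0$, and $x$ has a density bounded by $l^{11/4}/(2\delta)$. The function $v(x)=W(b^0+x\varphi_{li})$ is convex and $R$-Lipschitz, so $v''$ is a nonnegative measure of mass at most $2R$. Moreover,

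$$v(x+s)+v(x-s)-2v(x)\le s\,v''\big((x-s,x+s)\big).$$

Hence $M_{li}$ is at most twice the Hardy–Littlewood maximal function of $v''$ at $x$. The weak type $(1,1)$ inequality yields, for all $z>0$,

$$\mathbb P\big(M_{li}(b+\delta\xi)>z\big)\le\frac{CRl^{11/4}}{\delta z}.$$

Since $p<1$, it follows that $\mathbb E[M_{li}^p]\le C(Rl^{11/4}/\delta)^p$. By (i) and the subadditivity of the $p$th power,
$$\mathbb E[\Lambda_W^p]\le C(R/\delta)^p\sum_ll^{-5p/4},$$
and the series converges. ∎

Any exponent strictly between $\frac52$ and $3$ could be used in (4.1). The lower limit makes $\xi$ twice differentiable. The upper limit makes the last series converge for some $p<1$.

The next lemma turns a bound on second differences into (S2).

**LEMMA 4.3.** *Let $\bar q\in K\subset Q_{\rm ad}$ be feasible, $\mu\ge0$, and $R\ge\|\mu\|+1$. Let $\tilde\jmath\ge j$ satisfy $\tilde\jmath(\bar q)=j(\bar q)$ and*

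$$\tilde\jmath(q)+\langle\mu,g(q)-b\rangle\ge j(\bar q)+\tfrac\alpha4\|q-\bar q\|_Q^2\quad\forall q\in K.\tag{4.2}$$

*Suppose that the minimum $W(w)=\min_{q\in K}\{\tilde\jmath(q)+R|g(q)-w|_+\}$ is attained for all $w\in\mathcal C$ and that $\Lambda_W(b)<\infty$. Then (S2) holds with $\Lambda\le C_\alpha(1+\Lambda_W(b))$.*

*Proof.* Put
$$\mathcal D(q,\eta)=\tilde\jmath(q)+R|g(q)-b-\eta|_+-j(\bar q)+\langle\mu,\eta\rangle.$$
From $R|w|_+\ge\langle\mu,w\rangle+|w|_+$ and (4.2) we obtain, for $q\in K$,

$$\mathcal D(q,\eta)\ge\max\Big\{\tfrac\alpha4\|q-\bar q\|_Q^2+|g(q)-b-\eta|_+,\ \ j(q)-j(\bar q)+\langle\mu,\eta\rangle\Big\}.\tag{4.3}$$

In particular, $W(b)=j(\bar q)$. If $q_{\pm\eta}$ attains $W(b\pm\eta)$, then
$$\mathcal D(q_\eta,\eta)+\mathcal D(q_{-\eta},-\eta)=\Theta(b,\eta).$$
Both summands are nonnegative, and (4.3) gives the claim. ∎

### 4.2. The linear equation.

**THEOREM 4.4.** *Let $d=0$, and let $\hat u$ be fixed.*

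*(a) For almost every $b\in C^2(\bar I,\mathbb R^N)$ for which the Slater condition holds, the solution is stable.*

*(b) If $b$ is fixed and the $\omega_i$ are linearly independent, the same is true for almost every $f\in C^1(\bar I,H)$ for which the Slater condition holds.*

*Proof.* (a) For $R\in\mathbb N$ the function

$$W_R(w)=\min_{q\in Q_{\rm ad}}\{j(q)+R|g(q)-w|_+\}\tag{4.4}$$

is convex and $R$-Lipschitz. By Theorem 4.2, the Borel set $\{\Lambda_{W_R}=\infty\}$ is Haar null in $C^2$. Outside the union of these sets, (2.6) gives (S1), and Lemma 4.3 with $\tilde\jmath=j$ gives (S2). The Slater condition implies $Gu_0<b(0)$.

(b) Choose a linear map $L\colon\mathbb R^N\to D(A)$ with $GL=\mathrm{id}$, and put

$$W^f_R(\eta)=\min_{q\in Q_{\rm ad}}\big\{\tfrac12\|u(q)-L\eta-\hat u\|_I^2+\tfrac\alpha2\|q\|_Q^2+R|g(q)-b-\eta|_+\big\}.$$

This function is continuous in $(f,\eta)$, convex in $\eta\in\mathcal C$, and bounded on bounded sets. On any ball of $\mathcal C$ it therefore agrees with a globally Lipschitz convex function.

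Replacing $f$ by $f_\xi=f-(\partial_t+A)L\xi\in C^1(\bar I,H)$ subtracts $L\xi$ from every state. Hence $W_R^{f_\xi}(\eta)=W_R^f(\xi+\eta)$. By Theorem 4.2, the Borel set of those $f$ with $\Lambda_{W_R^f}(0)=\infty$ for some $R\in\mathbb N$ is Haar null.

Take any other $f$ with a Slater point, and let $R\ge\|\mu\|+1$. Let $q_\eta$ attain $W_R^f(\eta)$, and define $\mathcal D$ with $\tilde\jmath=j$. Then

$$\begin{aligned}W_R^f(\eta)-j(\bar q)+\langle\mu,\eta\rangle+(\bar u-\hat u,L\eta)_I&=\mathcal D(q_\eta,\eta)-(u(q_\eta)-\bar u,L\eta)_I+\tfrac12\|L\eta\|_I^2\\&\ge\tfrac12\mathcal D(q_\eta,\eta)-C\|\eta\|_{\mathcal H}^2\end{aligned}$$

by (4.3) and Young's inequality. Adding this for $\eta$ and $-\eta$ gives $\mathcal D(q_\eta,\eta)\le C\|\eta\|_{\mathcal H}^2$ for $\|\eta\|_{\mathcal H}\le1$. This proves (S2), and the other conditions follow as in (a). ∎

### 4.3. The semilinear equation.

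For $d\ne0$ the value function need not be convex. We restore convexity by a term of finite rank. Let $\Pi_\nu$ be the orthogonal projection onto the span of the first $\nu$ elements of an orthonormal basis of $L^2(I,H)$.

**LEMMA 4.5.** *For each $R\in\mathbb N$ there are $\nu\in\mathbb N$ and $\rho>0$ with the following property. Let $\Pi=\Pi_\nu$, let $y$ lie in the range of $\Pi$, and put*
$$\mathcal L(q)=j(q)+\tfrac\rho2\|\Pi u(q)-y\|_I^2+\langle\mu,g(q)\rangle.$$
*If $\|q\|_Q$, $\|\hat u\|_I$, $\|\mu\|$, and $\rho\|\Pi u(q)-y\|_I$ are at most $3R$, then*
$$\mathcal L(p)\ge\mathcal L(q)+\mathcal L'(q)(p-q)+\tfrac\alpha4\|p-q\|_Q^2\quad\forall p\in Q.$$

*Proof.* Put $w=u(p)-u(q)$ and $z=w-u'(q)(p-q)$. The difference $\mathcal L(p)-\mathcal L(q)-\mathcal L'(q)(p-q)$ equals

$$\tfrac\alpha2\|p-q\|_Q^2+\tfrac12\|w\|_I^2+\tfrac\rho2\|\Pi w\|_I^2+\big(u(q)-\hat u+\rho(\Pi u(q)-y),z\big)_I+\langle\mu,Gz\rangle.$$

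By (2.1), the last two terms are bounded in modulus by $C_R\|w\|_{L^4}^2$, with $C_R$ independent of $\nu$ and $\rho$.

For each $\beta>0$ there is $\nu$ such that
$$\|w\|_{L^4}^2\le\beta\|w\|_X^2+\nu\|\Pi_\nu w\|_I^2\quad\forall w\in X.$$
Otherwise there would be a bounded sequence $w_\nu\in X$ with $\|w_\nu\|_{L^4}=1$ and $\Pi_\nu w_\nu\to0$, which contradicts the compact embedding. Since $\|w\|_X\le C\|p-q\|_Q$, it suffices to take $\beta$ small and $\rho=2C_R\nu$. ∎

**THEOREM 4.6.** *For almost every $(b,\hat u)\in C^2(\bar I,\mathbb R^N)\times L^2(I,H)$, every local solution of (2.2) is stable.*

*Proof.* Let $\mathbb B$ range over the closed balls in $Q$ with rational radius and center in a fixed countable dense set.

(i) *Calmness.* Let $\mathcal V(b)\in[0,\infty]$ be the infimum of $j$ over the feasible controls in $\mathbb B$. By weak compactness it is lower semicontinuous in $(b,\hat u)$. The function $s\mapsto\mathcal V(b+s)$ is monotone, hence differentiable almost everywhere where it is finite. Therefore the Borel set on which

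$$\mathcal V(b)<\infty\quad\text{and}\quad\sup_{s>0}\frac{\mathcal V(b)-\mathcal V(b+s)}s=\infty$$

meets each line $s\mapsto(b+s,\hat u)$ in a null set. It is thus Haar null. We discard these sets and the hyperplanes $b_i(0)=(u_0,\omega_i)$.

Every local solution lies in the interior of some $\mathbb B$ on which it is optimal. For $q\in\mathbb B\cap Q_{\rm ad}$ we have $j(q)\ge\mathcal V(b+|g(q)-b|_+)$. For the remaining data, every local solution is therefore calm, and its feasibility implies $Gu_0<b(0)$.

(ii) *Auxiliary problems.* Fix $R\in\mathbb N$. Take $\Pi$ and $\rho$ from Lemma 4.5, and let $Y$ be the range of $\Pi$. Fix a ball $\mathbb B\subset\{\|q\|_Q\le3R\}$ such that $K=\mathbb B\cap Q_{\rm ad}$ is nonempty. The set

$$O=\Big\{y\in Y\ \Big|\ \rho\sup_{q\in K}\|\Pi u(q)-y\|_I<3R\Big\}$$

is open. Write $\hat u^\perp=\hat u-\Pi\hat u$, and let $j^\perp$ be the cost functional with target $\hat u^\perp$. For $\|\hat u^\perp\|_I\le R$, $y\in O$, and $b\in\mathcal C$, set

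$$W(b,y)=\min_{q\in K}\big\{j^\perp(q)+\tfrac\rho2\|\Pi u(q)-y\|_I^2+R|g(q)-b|_+\big\}.\tag{4.5}$$

The objective is a maximum over $\mu\ge0$, $\|\mu\|\le R$, of functions that are affine in $b$. By Lemma 4.5 these functions are uniformly strongly convex on $K$. The minimax theorem allows us to exchange the minimum and the maximum. Hence $W(\cdot,y)$ is convex and $R$-Lipschitz.

By strong convexity, the minimizer $q(y)$ is unique, depends continuously on $(b,\hat u^\perp,y)$, and satisfies

$$\tfrac\alpha2\|q(y_1)-q(y_2)\|_Q^2\le\rho\big(y_1-y_2,\,u(q(y_1))-u(q(y_2))\big)_I.$$

Thus $q(\cdot)$ is Lipschitz on $O$, and so is
$$\Phi\colon O\to Y,\qquad\Phi(y)=\rho\big(y-\Pi u(q(y))\big).$$

(iii) *The null set.* Call $y\in O$ *bad* for $(b,\hat u^\perp)$ if $\Lambda_{W(\cdot,y)}(b)=\infty$ or if $\Phi$ does not have an invertible derivative at $y$. Let $Z$ be the set of all $(b,\hat u^\perp+\Phi(y))$ with $b\in C^2$ and $y$ bad. It is a continuous image of a Borel subset of a Polish space, hence universally measurable.

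Fix $b^0\in C^2$ and $\hat u^\perp$, and take $b=b^0+\xi$. By Theorem 4.2 and Fubini's theorem, almost surely the points $y$ with $\Lambda_{W(\cdot,y)}(b)=\infty$ form a Lebesgue null set. The Lipschitz map $\Phi$ sends null sets to null sets. By Rademacher's theorem and the area formula, it also sends the points without an invertible derivative to a null set. Almost surely, the image of all bad points is therefore null in $Y$.

It follows that every translate of $Z$ is null for the product of the law of $\xi$ and a standard Gaussian measure on $Y$. We discard the sets $Z$ for all $R$ and $\mathbb B$.

(iv) *Verification of* (S2). Let $\bar q$ be a local solution for one of the remaining data. By (i) it is calm and has a multiplier $\mu$. Choose an integer
$$R\ge\max\{\|\bar q\|_Q,\ \|\hat u\|_I,\ \|\mu\|+1\}$$
for which (2.4) holds. For a sufficiently small $\mathbb B$ containing $\bar q$ in its interior, the point $\bar y=\Pi\bar u+\rho^{-1}\Pi\hat u$ belongs to $O$.

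Put $\mathcal F(q)=j(q)+R|g(q)-b|_+$. For $y=\bar y+x$, the objective in (4.5) agrees with

$$\mathcal F(q)+\tfrac\rho2\|\Pi(u(q)-\bar u)-x\|_I^2\tag{4.6}$$

up to a term independent of $q$ and of the bound. Lemma 4.5 and (2.5) give (4.2) for
$$\tilde\jmath(q)=j(q)+\tfrac\rho2\|\Pi(u(q)-\bar u)\|_I^2.$$
Hence $q(\bar y)=\bar q$ and $\Phi(\bar y)=\Pi\hat u$. Since $(b,\hat u)\notin Z$, the point $\bar y$ is not bad. Lemma 4.3 yields (S2).

(v) *Verification of* (S1). Let $\psi(x)$ be the minimum of (4.6) over $K$. Since the minimizer is Lipschitz in $x$, the function $\psi$ is differentiable near zero, with
$$\nabla\psi(x)=\Phi(\bar y+x)-\Phi(\bar y).$$
By (2.4), $\psi(x)\ge\mathcal F(q(\bar y+x))\ge j(\bar q)=\psi(0)$ for small $x$. The Hessian of $\psi$ at this local minimum exists and is invertible, so it is positive definite.

For $q\in Q_{\rm ad}$ near $\bar q$, take $x=\Pi(u(q)-\bar u)$. Then
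$$\mathcal F(q)\ge\psi(x)\ge j(\bar q)+c\|x\|_I^2.$$
On the other hand, (4.2) gives
$$\mathcal F(q)+\tfrac\rho2\|x\|_I^2\ge j(\bar q)+\tfrac\alpha4\|q-\bar q\|_Q^2.$$
Eliminating $\|x\|_I^2$ proves (S1). ∎

## 5. Analysis of the discretization error for the state equation.

Let $u=S(F,v)$ and $w=S_{kh}(\tilde F,v)$ with $v\in D(A)$, and put $E_m=G(u(t_m)-w_m)$. Test the equation for $u$ with $\omega_i$ and the scheme for $w$ with $\omega_{i,h}$. Subtraction gives

$$D_kE_{m,i}=\frac1k\int_{I_m}\Big\{(\tilde F-D_kw,\,\omega_i-\omega_{i,h})+(F-\tilde F,\omega_i)-(u-w,A\omega_i)\Big\}\,dt.\tag{5.1}$$

Moreover, $|E_0|\le Ch^2\|Av\|$. For $\tilde F=F$, summation with (3.2) and (3.3) yields

$$\max_m|E_m|\le C\varepsilon\,(\|F\|_I+\|Av\|).\tag{5.2}$$

For the state equation we write
$$E_m(q)=g(q)(t_m)-Gu_{kh}(q)_m.$$

**LEMMA 5.1.** *On each ball of $Q$, the values and the Lipschitz constants of the maps*
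$$q\mapsto u(q)-u_{kh}(q)\in L^2(I,H),\qquad q\mapsto E_m(q),\qquad q\mapsto j(q)-j_{kh}(q)$$
*are bounded by $C\varepsilon$, uniformly in $m$.*

*Proof.* Let $w=S_{kh}(f+Bq-d(u),u_0)$. The difference $y=u_{kh}-w$ satisfies $y=S_{kh}(c(u-w)-cy)$ with $0\le c\le C$. By (3.2) and (3.4), $\max_m\|y_m\|\le C\varepsilon$. Together with (3.2) and (5.2), this bounds the values of the first two maps.

For the derivatives in a direction $\dot q$, let $\dot w=S_{kh}(B\dot q-d'(u)\dot u)$ and $c=d'(u_{kh})$. Then $y=\dot u_{kh}-\dot w$ satisfies
$$y=S_{kh}\big((d'(u)-c)\dot u+c(\dot u-\dot w)-cy\big).$$
We have
$$\|(d'(u)-c)\dot u\|_{L^1(I,H)}\le C\|u-u_{kh}\|_I\,\|\dot u\|_{L^2(I,L^\infty(\Omega))}\le C\varepsilon\|\dot q\|_Q.$$
Thus (3.2), (3.4), and (5.2) bound the derivatives of the first two maps by $C\varepsilon$. The assertion for the third follows from $j-j_{kh}=\frac12(u-u_{kh},u+u_{kh}-2\hat u)_I$. ∎

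At an optimal control, the error in the constraint can be differentiated twice in time without loss of order. This step uses the uniformity of the time mesh.

**THEOREM 5.2.** *Let $\bar q$ be a calm local solution, and let $0<t_*<T$. For small $k$ there is $\eta_{kh}\in\mathcal H$ with*
$$\|\eta_{kh}\|_{\mathcal H}\le C\varepsilon,\qquad\eta_{kh}(t_m)=E_m(\bar q)\quad\text{for all }t_m\ge t_*.$$

*Proof.* Put $\tau=t_*/8$ and
$$w=u_{kh}(\bar q),\quad e=\bar u-w,\quad r=d(\bar u)-d(w),\quad F=f+B\bar q-d(\bar u),\quad\tilde F=F+r.$$
By Theorem 2.2, $F\in H^1(I,H)$. By Lemma 5.1, $\|e\|_I+\|r\|_I\le C\varepsilon$.

(i) Let $\chi$ be smooth, with $\chi=0$ for $t\le\tau$ and $\chi=1$ for $t\ge2\tau$. Then $\chi\bar u=SF^1$, where $F^1=\chi F+\chi'\bar u\in H^1(I,H)$. We split $w=w^1+w^2+w^3$ with
$$w^1=S_{kh}F^1,\qquad w^2=S_{kh}(F-F^1,u_0),\qquad w^3=S_{kh}r.$$

On functions extended by zero to $t<0$, the operator $D_k$ commutes with $S$ and $S_{kh}$. Since $\|D_kF^1\|_I\le C$, we obtain
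$$\|D_k(\chi\bar u-w^1)\|_I\le C\varepsilon,\qquad\|D_k(\chi\bar u)\|_X\le C.\tag{5.3}$$

The function $w^2$ approximates $(1-\chi)\bar u$, which vanishes for $t\ge2\tau$. By (3.2) there is an interval $I_l\subset(2\tau,3\tau)$ with $\|w_l^2\|\le C\varepsilon$. The source $F-F^1$ also vanishes for $t\ge2\tau$. Hence, for $t_m\ge4\tau$,
$$\|D_kw_m^2\|=\|A_h(1+kA_h)^{-(m-l)}w_l^2\|\le\frac{\|w_l^2\|}{t_m-t_l}\le C\varepsilon.$$

Finally, $\|D_kw^3\|_I\le C\varepsilon$ by (3.3). Altogether,
$$\|D_ke\|_{L^2(4\tau,T;H)}\le C\varepsilon.\tag{5.4}$$

(ii) By (5.4) and $\|e\|_I\le C\varepsilon$, the means of $e$ over the intervals $I_m\subset(4\tau,T)$ are bounded by $C\varepsilon$ in $H$. Since $\partial_t\bar u\in L^\infty(I,H)$, it follows that $\|e\|_{L^\infty(5\tau,T;H)}\le C\varepsilon$. Writing $r=d(\bar u)-d(\bar u-e)$, we have pointwise
$$|D_kr|\le C\big(|D_ke|+|e|\,|D_k\bar u|\big).$$
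By (5.3), $D_k\bar u$ is bounded in $L^2(5\tau,T;L^\infty(\Omega))$. Therefore
$$\|D_kr\|_{L^2(5\tau,T;H)}\le C\varepsilon.\tag{5.5}$$

(iii) By (3.3), $\|D_kw\|_I\le C$. Since $\tilde F=f+B\bar q-d(w)$, the function $D_k\tilde F$ is bounded in $L^2(k,T;H)$. For $m\ge2$, the sequence $D_kw_m$ satisfies the linear scheme with source $D_k\tilde F$. Hence $\chi(t_m)D_kw_m$ satisfies it with zero initial value and a source bounded in $L^2(I,H)$. Another application of (3.3) gives
$$\|D_k\tilde F\|_{L^2(5\tau,T;H)}+\|D_k^2w\|_{L^2(5\tau,T;H)}\le C.\tag{5.6}$$

(iv) Identity (5.1), its difference quotient, and (5.4)–(5.6) now yield, for $E_m=E_m(\bar q)$,
$$k\sum_{t_m\ge6\tau}\big(|E_m|^2+|D_kE_m|^2+|D_k^2E_m|^2\big)\le C\varepsilon^2.$$
Take the piecewise cubic Hermite interpolant with values $E_m$ and slopes $D_kE_m$ at these nodes. Its second derivative on $I_m$ is bounded by $C|D_k^2E_m|$, so its $H^2$ norm is at most $C\varepsilon$. We obtain $\eta_{kh}$ by multiplying it with a fixed smooth function that vanishes for $t\le7\tau$ and equals one for $t\ge8\tau$. ∎

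## 6. Error analysis for the optimal control problem.

We can now state the main result.

**THEOREM 6.1.** *Let Assumption 1 hold, and let the discretization be that of section 3.*

*(a) For almost every $(b,\hat u)\in C^2(\bar I,\mathbb R^N)\times L^2(I,H)$ the following is true. For each local solution $\bar q$ of (2.2) there are $C,\varepsilon_0>0$ such that, whenever $k+h^2\le\varepsilon_0$, problem (3.1) has a local solution $\bar q_{kh}$ with state $\bar u_{kh}$ and*

$$\|\bar q-\bar q_{kh}\|_Q+\|\bar u-\bar u_{kh}\|_I\le C(k+h^2).\tag{6.1}$$

*(b) Let $d=0$, and let $\hat u$ be arbitrary. Then the unique solutions satisfy (6.1), for small $k+h^2$, for almost every $b\in C^2(\bar I,\mathbb R^N)$ for which the Slater condition holds. If $b$ is fixed and the $\omega_i$ are linearly independent, they do so for almost every $f\in C^1(\bar I,H)$ for which the Slater condition holds.*

*(c) Let $d=0$, and let the Slater condition hold for $b$. For each $\beta\in(0,1)$ there are $C,\delta_0,\varepsilon_0>0$ with the following property. For each $0<\delta\le\delta_0$, with probability at least $1-\beta$, the problem with bound $b+\delta\xi$ satisfies*
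$$\|\bar q-\bar q_{kh}\|_Q+\|\bar u-\bar u_{kh}\|_I\le\frac C{\sqrt\delta}\,(k+h^2)\quad\text{for all }k+h^2\le\varepsilon_0.$$

For $\delta=k+h^2$, the bound in (c) has the classical order $k^{1/2}+h$.

The remaining arguments are deterministic. They use the linearized Slater condition

$$g(\bar q)+g'(\bar q)(\tilde q-\bar q)\le b-\gamma\quad\text{for some }\tilde q\in Q_{\rm ad},\ \gamma>0.\tag{6.2}$$

**LEMMA 6.2.** *A stable local solution $\bar q$ satisfies (6.2). Moreover, if $\varepsilon$ is small and $q\in Q_{\rm ad}$ is near $\bar q$, there is $p\in Q_{\rm ad}$ that satisfies the discrete state constraints and*
$$\|p-q\|_Q\le Cv,\qquad v=\max_m|Gu_{kh}(q)_m-b(t_m)|_+.$$

*Proof.* Apply (S2) with $\eta_i(t)=-st$ for small $s>0$, and put $\tilde q=q_\eta$. The left-hand side of (6.2) is at most $b-st+Cs^2$. It also differs from $g(\bar q)$ by $O(s)$, and $g(\bar q)<b$ on a fixed closed interval starting at $t=0$. This proves (6.2).

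Now let $\tilde q,\gamma$ be any pair satisfying (6.2), and let $\|q-\bar q\|_Q\le r$. By Lemma 5.1, $v\le C(r+\varepsilon)$. Put $\theta=2v/\gamma$ and $p=q+\theta(\tilde q-q)$. Taylor's formula, (6.2), and Lemma 5.1 give
$$Gu_{kh}(p)_m-b(t_m)\le(1-\theta)v-\theta\big(\gamma-C(r+\varepsilon+\theta)\big).$$
For small $r$ and $\varepsilon$ we have $\theta\le1$, and the right-hand side is nonpositive. ∎

**THEOREM 6.3.** *Let $\bar q$ be stable with constant $\Lambda$, and fix $\tilde q,\gamma$ as in (6.2). There are $r,c_0,C>0$, not otherwise dependent on $\Lambda$, such that the following holds for $\sqrt\Lambda\,\varepsilon\le c_0$. Problem (3.1), restricted to $\|q-\bar q\|_Q\le r$, has a solution. Every such solution $\bar q_{kh}$ is a local solution of (3.1), and*
$$\|\bar q-\bar q_{kh}\|_Q+\|\bar u-\bar u_{kh}\|_I\le C\sqrt\Lambda\,\varepsilon.$$

*Proof.* Choose $r$ so that (S1) and Lemma 6.2 apply on the ball of radius $r$ around $\bar q$. By (6.2), $Gu_0\le b(0)-\gamma$. The functions $g(q)$ are equicontinuous for $q$ in this ball. Hence there is $t_*\in(0,T)$ with

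$$g(q)\le b-\gamma/2\ \text{ on }[0,t_*]\quad\text{whenever }\|q-\bar q\|_Q\le r.\tag{6.3}$$

Let $\eta=\eta_{kh}$ be given by Theorem 5.2.

(i) *The cost.* By (S2), $\|q_\eta-\bar q\|_Q\le C\sqrt\Lambda\,\varepsilon$. For $t_m\ge t_*$, (S2) and Lemma 5.1 give
$$Gu_{kh}(q_\eta)_m-b(t_m)\le E_m(\bar q)-E_m(q_\eta)+C\Lambda\varepsilon^2\le C\Lambda\varepsilon^2.$$
For $t_m<t_*$ the left-hand side is negative by (6.3).

Lemma 6.2 provides $p\in Q_{\rm ad}$ that satisfies the discrete state constraints and $\|p-q_\eta\|_Q\le C\Lambda\varepsilon^2$. For small $c_0$, the control $\pi_kp$ is feasible for the restricted problem, because $\|\bar q-\pi_k\bar q\|_Q\le Ck$. A solution $\bar q_{kh}$ therefore exists by weak compactness, and $j_{kh}(\bar q_{kh})\le j_{kh}(\pi_kp)\le j_{kh}(p)$.

Put $e=\|\bar q_{kh}-\bar q\|_Q$. Lemma 5.1 gives $j(\bar q_{kh})\le j(p)+C\varepsilon\|\bar q_{kh}-p\|_Q$. With (S2) we conclude that

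$$j(\bar q_{kh})\le j(\bar q)-\langle\mu,\eta\rangle+C(\Lambda\varepsilon^2+\varepsilon e).\tag{6.4}$$

(ii) *The constraint.* For $t_m\ge t_*$, discrete feasibility and Lemma 5.1 give
$$(g(\bar q_{kh})-b-\eta)(t_m)\le E_m(\bar q_{kh})-E_m(\bar q)\le C\varepsilon e.$$
At the earlier nodes the left-hand side is negative by (6.3). Between the nodes we use Lemma 2.1 with $s=\infty$, which is allowed by Theorem 2.2, and the bound $\|\eta-i_k\eta\|_{\mathcal C}\le Ck^{3/2}\varepsilon$. This yields

$$g(\bar q_{kh})\le b+\eta+C(\varepsilon^2+\varepsilon e)\quad\text{in }\bar I.\tag{6.5}$$

(iii) *Cancellation of $\eta$.* For $0<\theta\le\frac12$ put
$$\eta^-=-\frac{1-\theta}\theta\,\eta,\qquad q=(1-\theta)\bar q_{kh}+\theta q_{\eta^-}.$$
If $c_0$ is small in terms of $\theta$, then (S2) applies to $\eta^-$ and $\|q-\bar q\|_Q\le r$. The terms linear in $\eta$ cancel in this convex combination. Thus (2.3), (6.4), (6.5), and (S2) give

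$$j(q)-j(\bar q)+R|g(q)-b|_+\le C\big(\theta^{-1}\Lambda\varepsilon^2+\varepsilon e+\theta e^2\big),$$

with $C$ independent of $\theta$. Also $e\le2\|q-\bar q\|_Q+C\sqrt\Lambda\,\varepsilon$. By (S1),
$$e^2\le C\big(\theta^{-1}\Lambda\varepsilon^2+\varepsilon e+\theta e^2\big).$$
Fixing $\theta$ small, we obtain $e\le C\sqrt\Lambda\,\varepsilon$. For small $c_0$ this is less than $r$, so $\bar q_{kh}$ is a local solution of (3.1). The estimate for the state follows from Lemma 5.1 and the Lipschitz continuity of $u$. ∎

*Proof of Theorem* 6.1. Parts (a) and (b) follow from Theorem 6.3 together with Theorems 4.6 and 4.4. For $d=0$, a local solution of (3.1) is its unique solution.

For (c), choose $\delta_0\le1$ so that all bounds $b+\delta\xi$, $\delta\le\delta_0$, have a common Slater point $\tilde q$ and a common margin $\gamma$. The solutions and multipliers are then uniformly bounded. By (2.6), both (2.4) and (S1) hold on all of $Q_{\rm ad}$, with a common constant $c$ and a common integer $R\ge\|\mu\|+1$. The constants in Theorems 2.2, 5.2, and 6.3 are therefore uniform as long as $\|\xi\|_{C^2}$ is bounded.

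By Theorem 4.2, applied to (4.4), and Markov's inequality, there is $C_\beta$ independent of $\delta$ such that
$$\|\xi\|_{C^2}\le C_\beta\quad\text{and}\quad\Lambda_{W_R}(b+\delta\xi)\le C_\beta/\delta$$
with probability at least $1-\beta$. On this event, Lemma 4.3 gives stability with $\Lambda=C/\delta$. If $\sqrt\Lambda\,\varepsilon\le c_0$, Theorem 6.3 applies. Otherwise the claim follows from the uniform boundedness of the error, since $\pi_k\tilde q$ is feasible for (3.1) when $\varepsilon\le\varepsilon_0$. ∎

We record the consequence for the problem studied in [14].

**COROLLARY 6.4.** *Let $d=0$, $U=H$, $B=\mathrm{id}$, $U_{\rm ad}=\{q_a\le q\le q_b\}$, $N=1$, $0\ne\omega\in D(A)$, and $b\in\mathbb R$. For almost every $f\in C^1(\bar I,H)$ for which the Slater condition holds, (6.1) is valid for small $k$ and $h$. The solution $(\bar q_\sigma,\bar u_\sigma)$ with cellwise constant controls then satisfies*
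$$\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C(k+h).$$

*Proof.* Combine Theorem 6.1(b) with the bound $\|\bar q_{kh}-\bar q_\sigma\|_I+\|\bar u_{kh}-\bar u_\sigma\|_I\le Ch$ from [14, Corollary 6.10]. ∎

## 7. Exceptional data.

Smoothness of the data and the Slater condition do not suffice for any fixed order above $\frac12$ in time.

**THEOREM 7.1.** *For each $\delta>0$ there is a problem of the type in Corollary 6.4, with $C^\infty$ data and a Slater point, and there are $c,c_0>0$, such that*
$$\|\bar u-\bar u_{kh}\|_I\ge ck^{\frac12+\delta}\quad\text{and}\quad\|\bar u-\bar u_\sigma\|_I\ge ck^{\frac12+\delta}$$
*for all small $k$ and all $h^2\le c_0k$.*

*Proof.* (i) *The data.* Let $\Omega=(0,\pi)^2$, $T=\alpha=1$, $q_a=1$, and $q_b=2$. Let $\varrho$ denote the distance from the center $x_0$ of $\Omega$.

The equation $l_1^2+l_2^2=2\cdot5^\nu$ has $\nu+1$ solutions in positive integers, all with odd entries. The corresponding eigenfunctions $\sin l_1x_1\sin l_2x_2$ are even about $x_0$. By linear algebra, there is therefore an eigenfunction $\omega$, with $A\omega=\lambda\omega$, that vanishes at $x_0$ to a finite, even order $\kappa\ge2$ with $1/(\kappa+2)\le\delta$. We normalize it so that $|\omega|\le\frac12$. Its leading Taylor polynomial is harmonic and hence changes sign. Thus $|\omega|\le C\varrho^\kappa$, and $\omega\ge c\varrho^\kappa$ in a sector near $x_0$.

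Set
$$f=-1,\qquad u_0=-\omega,\qquad b=-e^{-\lambda}\|\omega\|^2,\qquad y(t)=e^{-\lambda(1-t)}\omega.$$
The control $\bar q=1$ has the state $\bar u=-e^{-\lambda t}\omega$, and the state constraint is active only at $t=1$. The control $1+\mathbf 1_{\{\omega<0\}}$ is a Slater point.

Choose $\zeta\in C_c^\infty(I\times\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $[\frac14,\frac12]\times\{x_0\}$. Put
$$\beta=(1-\zeta)(1+y)+\zeta\varrho^{\kappa+2},\qquad z=\beta-1-y,\qquad\hat u=\bar u+\partial_tz+\Delta z.$$
Then $\beta\ge c\varrho^{\kappa+2}$, $z\in C_c^\infty(I\times\Omega)$, and $S^*(\bar u-\hat u)=z$. Hence

$$j(1+p)-j(1)=(\beta-y,p)_I+\tfrac12\|p\|_I^2+\tfrac12\|Sp\|_I^2.\tag{7.1}$$

Feasibility of $1+p$ implies $p\ge0$ and $(y,p)_I=G(Sp)(1)\le0$. Thus $\bar q=1$ is optimal.

(ii) *The discrete slack.* With $\mathcal R=(1+kA_h)^{-1}$, put
$$s_m=b-Gu_{kh}(1)_m=(\mathcal R^mP_h\omega,\omega)-e^{-\lambda}\|\omega\|^2,\qquad s=s_M.$$
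The Ritz projection of $(1+k\lambda)^{-m}\omega$ satisfies the homogeneous scheme up to a residual of size $O(h^2)$. Hence
$$s=\big((1+k\lambda)^{-M}-e^{-\lambda}\big)\|\omega\|^2+O(h^2).$$
For small $c_0$ this gives $ck\le s\le Ck$. Since $A_h\ge2$, we also have $\mathcal R^m-\mathcal R^M=k\sum_{l=m+1}^MA_h\mathcal R^l\ge2(1-t_m)\mathcal R^M$. Therefore

$$s_m\ge s+c(1-t_m).\tag{7.2}$$

(iii) *A competitor.* Let $\theta=k^{1/(2\kappa+4)}$, so that $h/\theta\to0$. Choose a union $D$ of space-time cells in $(\frac14,\frac12)\times\{\varrho<\theta\}$ with $|D|\ge c\theta^2$ and $y\ge c\theta^\kappa$ on $D$. Let $p$ be the multiple of $\mathbf 1_D$ with $(y,p)_I=(1-\theta^2)s$. Then
$$0\le p\le Ck\theta^{-\kappa-2}=C\sqrt k,\qquad(\beta,p)_I+\|p\|_I^2\le Ck\theta^2.$$
Since $\omega p\ge0$, Lemma 5.1 gives
$$G(S_{kh}p)_m\le e^{\lambda(1-t_m)}(y,p)_I+Ck\|p\|_I\le s+Ck(1-t_m)$$
for small $k$. Here we used $k\|p\|_I=o(s\theta^2)$. By (7.2), the control $1+p$ is feasible for both discrete problems.

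(iv) *The lower bound.* Let $1+p^*$ solve either discrete problem. Comparison with $1+p$, using (7.1) and Lemma 5.1, gives
$$(\beta,p^*)_I+s-(y,p^*)_I+\tfrac12\|p^*\|_I^2\le Ck\theta^2+Ck\|p^*\|_I.$$
Feasibility at $t_M$ gives $s-(y,p^*)_I\ge-Ck\|p^*\|_I$. By Young's inequality,
$$(\beta,p^*)_I\le Ck\theta^2,\qquad(y,p^*)_I\ge s-Ck\theta^2\ge ck.$$

Outside $\operatorname{supp}\zeta$ we have $|y|\le\beta$. Distinguishing the cases $\varrho\le L\theta$ and $\varrho>L\theta$, we find for $L\theta\le1$ that
$$y\le C(L\theta)^\kappa\,\mathbf 1_{\operatorname{supp}\zeta}+C(L\theta)^{-2}\beta.$$
Multiply by $p^*\ge0$, integrate, and fix $L$ large. This yields
$$\int_{\operatorname{supp}\zeta}p^*\,dx\,dt\ge ck\theta^{-\kappa}=ck^{\frac12+\frac1{\kappa+2}}.$$

For $\varphi=\sin x_1\sin x_2$, the function $S^*\varphi=\frac12(1-e^{-2(1-t)})\varphi$ is nonnegative and has a positive lower bound on $\operatorname{supp}\zeta$. Hence
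$$\|Sp^*\|_I\ge c\,(p^*,S^*\varphi)_I\ge ck^{\frac12+\frac1{\kappa+2}}.$$
By Lemma 5.1, the discrete optimal state differs from $\bar u+Sp^*$ by $O(k)$ in $L^2(I,H)$. Since $1/(\kappa+2)\le\min\{\delta,\frac14\}$, the assertion follows. ∎
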